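# LoRA vs. Full Fine-Tuning: Matching Risk Bounds for Every Task Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) restricts the update of a pre-trained model to rank $r$. For linear regression, Zindari, Mulayoff and Stich bounded its excess risk from above using extreme eigenvalues of the full sample covariance. In this paper, we determine the order of that risk. Suppose that the noise is isotropic Gaussian, that there are at least as many samples as inputs, and that the number of outputs $d_y$ is at most proportional to the number of inputs. Then LoRA's excess risk is of the order of the rank-$r$ approximation error plus $r/d_y$ times the excess risk of full fine-tuning. This holds for every task shift, up to and including the interpolation threshold. The lower bound is distribution-free, and the upper bound loses only a factor measuring the conditioning of $r$ projected features. We also treat the underdetermined regime, where we obtain a consistency criterion, and we give a bound for arbitrary noise covariance that implies both earlier theorems. The main tool is a column-by-column estimate for the truncated SVD that needs neither a spectral gap nor a low-rank signal.

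## 1 Introduction

Large pre-trained models are usually specialized by training them further on a small labeled dataset. *Full fine-tuning (FFT)* allows every weight to change. *Low-Rank Adaptation (LoRA)*, due to Hu et al. [2], learns only a low-rank correction. This saves memory, and it also changes how the resulting model generalizes.

Zindari, Mulayoff and Stich [1] studied this effect in linear regression with $n$ samples, $d_x$ inputs and $d_y$ outputs. They proved upper bounds on the excess risk of LoRA for an arbitrary task shift, and concluded that LoRA can outperform FFT when the shift is nearly low rank. Their bounds charge every direction at the rate of the worst-sampled one, and they have no matching lower bound. Later work gives minimax rates over exactly low-rank shifts in a related model [5], which does not determine the risk at a given shift.

In this work, we prove upper and lower bounds that match shift by shift. For isotropic noise, $n\ge d_x$ and $d_y=O(d_x)$, they read

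$$
\text{LoRA excess risk}\;\asymp\;\text{approximation error}+\frac r{d_y}\times\text{FFT excess risk},
$$

provided that an $r$-dimensional projection of the features is well conditioned. Sec. 2 fixes the setting. Sec. 3 states the bounds in the overdetermined and underdetermined regimes, and then for correlated noise. Sec. 4 gives examples in which they improve on [1] by unbounded factors. Proofs are in the appendix.

## 2 Problem setting and preliminaries

We use the model of [1]. The samples are i.i.d. with

$$
y_i=A^\star x_i+\varepsilon_i,\qquad x_i\in\mathbb R^{d_x},\quad y_i\in\mathbb R^{d_y},
$$

where $\varepsilon_i\sim\mathcal N(0,\Sigma_\varepsilon)$ is independent of $x_i$. The pre-trained model is $A_0$, and the task shift $\Delta^\star=A^\star-A_0$ is arbitrary. The matrices $X,Y$ have the samples as columns. Write $\Sigma=\mathbb E[xx^\top]\succ0$ and $\widehat\Sigma=XX^\top/n$, and let $P_X$ project onto the column space of $X$.

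Put $m=\min\{n,d_x\}$. As in [1], $X$ has rank $m$ almost surely. We assume $1\le r<\min\{m,d_y\}$, since for larger ranks LoRA coincides with FFT. The symbols $\lesssim$ and $\asymp$ hide universal constants, $\|\cdot\|$ is the operator or Euclidean norm, and expectations may be infinite.

### 2.1 Full fine-tuning

The least-squares update of minimum norm is $\widehat\Delta_{\rm FFT}=(Y-A_0X)X^\dagger$.

### 2.2 LoRA fine-tuning

The minimum-norm least-squares update of rank at most $r$ is [1, 3]

$$
\widehat\Delta_{\rm LoRA}=\operatorname{trunc}_r\{\widehat\Delta_{\rm FFT}\widehat\Sigma^{1/2}\}(\widehat\Sigma^{1/2})^\dagger=\widehat P\,\widehat\Delta_{\rm FFT}.
$$

Here $\operatorname{trunc}_r$ keeps the top $r$ singular values, and $\widehat P$ projects onto $r$ leading eigenvectors of $\widehat\Delta_{\rm FFT}\widehat\Sigma\widehat\Delta_{\rm FFT}^\top$. Ties are broken by a fixed measurable rule applied to this matrix.

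### 2.3 Expected excess risk

The expected excess risk of an update $\widehat\Delta$ is $\mathcal E=\mathbb E\|(\widehat\Delta-\Delta^\star)\Sigma^{1/2}\|_F^2$. For FFT it is known exactly [1, Thms. 1 and 3]:

$$
\mathcal E_{\rm FFT}=\mathcal B+\mathcal V,\qquad
\mathcal B=\mathbb E\,\mathcal B_X,\qquad
\mathcal V=\frac{\operatorname{Tr}\Sigma_\varepsilon}{n}\,\mathbb E\operatorname{Tr}(\Sigma\widehat\Sigma^\dagger),
$$

where $\mathcal B_X=\|\Delta^\star(I-P_X)\Sigma^{1/2}\|_F^2$ vanishes for $n\ge d_x$.

Two more quantities enter our bounds. Let $\theta_1\ge\theta_2\ge\cdots$ be the singular values of $\Theta=\Delta^\star\Sigma^{1/2}$. Let $V\in\mathbb R^{d_x\times r}$ contain $r$ leading right singular vectors, and let $z_i=V^\top\Sigma^{-1/2}x_i\in\mathbb R^r$. Define

$$
\tau_r=\sum_{i>r}\theta_i^2,\qquad
\gamma=n\,\mathbb E\Big[\lambda_{\min}\Big(\sum_{i=1}^{n-1}z_iz_i^\top\Big)^{-1}\Big].
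$$

By the Eckart–Young theorem, $\tau_r$ is the smallest excess risk of any rank-$r$ update. Jensen's inequality gives $\gamma\ge1$.

The factor $\gamma$ involves only an $r\times r$ sample covariance, so it is insensitive to how close $n$ is to $d_x$. For Gaussian features, $\gamma\lesssim1$ once $n\ge2r+2$ (Lemma 1). More generally, suppose that $\mathbb P(|u^\top z_i|\le t)\le(Kt)^a$ for all unit $u$ and all $t>0$, with $K\ge1$ and $a\in(0,1]$. Then $\gamma\le c_1$ whenever $n\ge c_2r$, where $c_1,c_2$ depend only on $K,a$ [4, Thm. 4 and Cor. 4].

## 3 Excess risk analysis

For comparison, Theorems 2 and 4 of [1] can be written together as

$$
\begin{aligned}
\mathcal E_{\rm LoRA}\lesssim{}&\mathcal B+\frac{r\max\{m,d_y\}}{n}\lambda_{\max}(\Sigma_\varepsilon)\,\mathbb E\lambda_{\max}(\Sigma\widehat\Sigma^\dagger)\\
&+\lambda_{\max}(\Sigma)\Big(r\sigma_{r+1}^2(\Delta^\star)+\sum_{i=r+1}^{\min\{m,d_y\}}\sigma_i^2(\Delta^\star)\Big)\\
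&+r\sigma_{r+1}^2(\Delta^\star)\,\mathbb E\big[\lambda_{\max}(\widehat\Sigma)\lambda_{\max}(\Sigma\widehat\Sigma^\dagger)\big].
\end{aligned}\tag{1}
$$

Secs. 3.1 and 3.2 assume $\Sigma_\varepsilon=\sigma^2I$ with $\sigma>0$. Sec. 3.3 allows any noise covariance.

### 3.1 Overdetermined (underparameterized) regime

When $n\ge d_x$, the excess risk of FFT is pure variance. Our main result expresses the risk of LoRA in terms of it (proof in App. IV.2).

**Theorem 1 (LoRA excess risk).** *Let $n\ge d_x$ and $\Sigma_\varepsilon=\sigma^2I$. For every feature distribution and every $\Delta^\star$,*

$$
\max\Big\{\tau_r,\ \frac r{d_y}\mathcal E_{\rm FFT}\Big\}\;\le\;\mathcal E_{\rm LoRA}\;\lesssim\;\gamma\max\Big\{1,\frac{d_y}{d_x}\Big\}\Big(\tau_r+\frac r{d_y}\mathcal E_{\rm FFT}\Big).
$$

Apart from $\gamma$, the noise term on the right equals

$$
\sigma^2\,\frac{r\max\{d_x,d_y\}}n\cdot\frac{\mathbb E\operatorname{Tr}(\Sigma\widehat\Sigma^{-1})}{d_x}.
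$$

Thus the largest eigenvalue in (1) is replaced by the average eigenvalue. Both terms containing $r\sigma_{r+1}^2(\Delta^\star)$ disappear.

When $\gamma$ and $d_y/d_x$ are bounded, the two sides match. LoRA then beats FFT by a diverging factor *if and only if* $r=o(d_y)$ and $\tau_r=o(\mathcal E_{\rm FFT})$. Over any range of ranks with bounded $\gamma$, the rank closest to $\#\{i:\theta_i^2>\mathcal E_{\rm FFT}/d_y\}$ is optimal up to a constant factor.

The lower bound also shows that the peak at $n=d_x$ cannot be avoided. Mourtada [4, Cor. 1] proved that $\mathcal E_{\rm FFT}\ge\sigma^2d_xd_y/(n-d_x+1)$ for every feature distribution. Hence $\mathcal E_{\rm LoRA}\ge\sigma^2rd_x/(n-d_x+1)$, whatever the shift.

For Gaussian features, the factor $d_y/d_x$ can be removed from the approximation error (proof in App. IV.3).

**Proposition 1 (Gaussian case).** *Let $x_i\sim\mathcal N(0,\Sigma)$, $\Sigma_\varepsilon=\sigma^2I$, $n\ge d_x+2$ and $r\le d_x/2$. For every $\Sigma$ and $\Delta^\star$,*

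$$
\tau_r+\sigma^2r\Big(\frac{d_x}{n-d_x-1}+\frac{d_y}n\Big)\;\lesssim\;\mathcal E_{\rm LoRA}\;\lesssim\;\tau_r+\sigma^2\frac{r(d_x+d_y)}{n-d_x-1}.
$$

*The upper order is attained at $\Delta^\star=0$. The lower order is attained by $\Delta^\star=tB$ as $t\to\infty$, for any $B$ of rank $r$.*

The two sides agree whenever $d_y\lesssim d_x$ or $n\ge2d_x$. In the remaining range, the order really does depend on the signal strength.

### 3.2 Underdetermined (overparameterized) regime

When $n<d_x$, the bound (1) cannot prove that LoRA learns a nonvanishing shift at a fixed noise level. For every feature distribution, its right side is at least $\frac14\min\{\|\Theta\|_F^2,r\sigma^2\}$ (App. IV.5). The next bound has no such floor (proof in App. IV.2).

**Theorem 2 (LoRA excess risk).** *Let $n<d_x$ and $\Sigma_\varepsilon=\sigma^2I$. For every feature distribution and every $\Delta^\star$,*

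$$
\max\Big\{\tau_r,\frac r{d_y}\mathcal V\Big\}\le\mathcal E_{\rm LoRA}\lesssim\max\Big\{1,\frac{d_y}n\Big\}\Big(\mathcal B+\gamma\tau_r+\frac r{d_y}\mathcal V\Big)+\gamma\sigma^2r\Big(\frac{d_y}n+\sqrt{\frac{d_y}n}\Big).
$$

The last term pays for finding the output subspace. When it and the FFT bias are negligible, the two bounds immediately give a criterion for consistency.

**Corollary 1.** *Along a sequence of problems as in Theorem 2, suppose that $\sigma$ and $\gamma$ are bounded, $\mathcal B\to0$ and $r^2d_y/n\to0$. Then $\mathcal E_{\rm LoRA}\to0$ if and only if $\tau_r\to0$ and $r\mathcal V/d_y\to0$.*

FFT needs $\mathcal V\to0$, so LoRA can be consistent while the risk of FFT diverges. For isotropic Gaussian features, we also recover the bias in the lower bound (proof in App. IV.3).

**Proposition 2 (Gaussian case).** *Let $x_i\sim\mathcal N(0,\sigma_x^2I)$, $\Sigma_\varepsilon=\sigma^2I$, $d_x\ge n+2$ and $r\le n/2$. Then $\mathcal B=(1-n/d_x)\|\Theta\|_F^2$ and*

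$$
\mathcal B+\tau_r+\sigma^2r\Big(\frac n{d_x-n-1}+\frac{d_y}{d_x}\Big)\lesssim\mathcal E_{\rm LoRA}\lesssim\mathcal B+\tau_r+\sigma^2\frac{r(n+d_y)}{d_x-n-1}.
$$

These bounds agree whenever $d_y\lesssim d_x$ or $d_x\ge2n$.

### 3.3 Correlated noise

We finally improve (1) under exactly its own assumptions. Let $W=X^\dagger\Sigma X^{\dagger\top}$, whose nonzero eigenvalues are those of $\Sigma\widehat\Sigma^\dagger/n$. For $B\in\mathbb R^{d_y\times d_x}$, define

$$
\kappa(B)=\max_{a\in\operatorname{row}(B),\,X^\top a\ne0}\frac{\|\Sigma^{1/2}P_Xa\|^2}{\|X^\top a\|^2},\qquad
\omega=\min\Big\{\|W\|,\ \kappa(\Delta^\star)+\frac{\operatorname{Tr}W}{m-\operatorname{rank}(\Delta^\star X)}\Big\}.
$$

An empty maximum is zero, and division by zero gives $\infty$. The number $\kappa(B)\le\|W\|$ measures conditioning only along the row space of $B$. The next two results are proved in App. IV.4.

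**Theorem 3 (LoRA excess risk).** *Let $\Sigma_\varepsilon\succeq0$ and $\lambda=\lambda_{\max}(\Sigma_\varepsilon)$. Let $B$ have rank at most $r$, possibly depending on $X$, and put $R=\Delta^\star-B$. In both regimes, the expected excess risk of LoRA given $X$ is at most a universal constant times*

$$
\mathcal B_X+\|RP_X\Sigma^{1/2}\|_F^2+\kappa(B)\Big(\|\operatorname{trunc}_r\{RX\}\|_F^2+r(m\lambda+\operatorname{Tr}\Sigma_\varepsilon)\Big)+r\big(\lambda\operatorname{Tr}W+\omega\operatorname{Tr}\Sigma_\varepsilon\big).
$$

*The choice $B=\operatorname{trunc}_r\{\Delta^\star P_X\}$ implies (1).*

For low-rank shifts, this again replaces the largest eigenvalue by the average.

**Corollary 2.** *Let $n\ge d_x\ge2r$ and $\Sigma_\varepsilon\succeq0$. If $\operatorname{rank}\Delta^\star\le r$, then*

$$
\mathcal E_{\rm LoRA}\lesssim\gamma\,\frac{r(d_x\lambda+\operatorname{Tr}\Sigma_\varepsilon)}n\cdot\frac{\mathbb E\operatorname{Tr}(\Sigma\widehat\Sigma^{-1})}{d_x}.
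$$

*If instead $x_i\sim\mathcal N(0,\Sigma)$, $n\ge d_x+2$ and $\operatorname{rank}\Delta^\star\le d_x/2$, then*

$$
\mathcal E_{\rm LoRA}\lesssim\tau_r+\frac{r(d_x\lambda+\operatorname{Tr}\Sigma_\varepsilon)}{n-d_x-1}.
$$

## 4 Examples

The following comparisons are analytic. All use Gaussian features and isotropic noise.

**Near the interpolation threshold.** Let $d_y=d_x$, $d_x/n\to c<1$ and $\operatorname{rank}\Delta^\star\le r\le d_x/2$. By [1, Prop. 4], the right side of (1) is of order $\sigma^2rc/(1-\sqrt c)^2$. By Proposition 1, the true order is $\sigma^2rc/(1-c)$. The pole at $c=1$ is therefore simple, as it is for FFT.

**A slightly underestimated rank.** Let $\Sigma=I$, $d_y=d_x=n/2\ge2r$ and $\sigma^2=1/r$. Suppose that $\Delta^\star$ has exactly $r+1$ nonzero singular values, all equal to one. The right side of (1) is at least $r$, whereas $\mathcal E_{\rm LoRA}\asymp1$.

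**Consistency with more inputs than samples.** Let $D=\lfloor n^{5/4}\rfloor$, $\Sigma=\operatorname{diag}(1,I_D/D)$, $d_y=\lfloor\sqrt n\rfloor$, $\Delta^\star=e_1e_1^\top$ and $r=\sigma=1$. App. IV.5 shows that, for large $n$,

$$
\mathcal E_{\rm LoRA}\asymp n^{-1/4},\qquad\mathcal E_{\rm FFT}\asymp n^{1/4}.
$$

The right side of (1) is at least $1/4$.

## 5 Related work

The closest work is that of Zindari et al. [1], whose model and estimator we retain. Zeng and Lee [7] studied which models LoRA can represent. Arunan [5] proved an $rd\log n/n$ upper bound for realizable problems with bounded Lipschitz losses, and a minimax lower bound through trace regression. Duranthon et al. [6] analyzed rank-one LoRA in the high-dimensional limit of an attention model.

In statistics, the estimator is known as reduced-rank regression [8]. Bunea et al. [9] and Giraud [10] proved oracle inequalities for its error on the training design. Converting these directly to population bounds costs the extreme eigenvalue that appears in (1). Brogat-Motte et al. [11] bounded the population risk of projected ridge regression under output regularity assumptions. Our last example uses a spiked covariance of the kind studied by Bartlett et al. [12].

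Several ingredients of our proofs have precedents. Lemma 2 is in the spirit of the subspace bounds of Cai and Zhang [13] and Luo et al. [14]. O'Rourke et al. [15] gave column-wise SVD bounds for low-rank signals. Derivative formulas like those of Lemma 3 underlie the unbiased risk estimates in [16, 17]. Lemma 4 uses the eigenvalue generator of Bru's Wishart process [18]. Its coordinatewise monotonicity is proved in [19], its Gaussian majorization step is a theorem of Pinelis [20], and its deterministic step is related to [21]. We include direct proofs of these steps. The additional estimate on which Theorems 1 and 2 rest is Lemma 5.

## 6 Conclusion

For isotropic noise, bounded $d_y/d_x$ and bounded $\gamma$, we determined the order of LoRA's excess risk at every task shift in the overdetermined regime. LoRA pays the approximation error and a fraction $r/d_y$ of the variance of FFT. The same fraction governs consistency in the underdetermined regime.

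**Limitations and future work.** The constants are not optimized. For correlated noise we prove upper bounds only, and for shifts of nearly full rank these may still involve $\|W\|$. For general features, the bounds can differ when $d_y\gg m$. In the underdetermined regime, the general lower bound also omits $\mathcal B$ and the subspace term. Nonlinear models are not covered.

# Appendix

## I Summary of notation

Throughout, $p=d_y$, $\rho=\min\{p,m\}\ge2$ and $\alpha=\max\{1,p/m\}$. The letter $G$ denotes a matrix of independent standard Gaussians, and $E_{kj}=e_ke_j^\top$. With $\lambda_+$ and $\lambda_-$ the largest and smallest eigenvalues of $\Sigma_\varepsilon$, put

$$
\eta=\operatorname{Tr}\Sigma_\varepsilon+\sqrt{m\lambda_+\operatorname{Tr}\Sigma_\varepsilon}+m(\lambda_+-\lambda_-).
$$

Always $\eta\lesssim m\lambda_++\operatorname{Tr}\Sigma_\varepsilon$. For isotropic noise, $\eta=\sigma^2(p+\sqrt{pm})$.

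## II Useful lemmas

**Lemma 1 (Gaussian matrices).** *Let $G$ be $a\times b$.*

*(i) For fixed $A,B$,*

$$
\mathbb E\|AGB\|^2\le(\|A\|_F\|B\|+\|A\|\|B\|_F)^2+\|A\|^2\|B\|^2.
$$

*Moreover, $\mathbb E\|G\|^2\le4\max\{a,b\}+1$ and $\mathbb E\|G\|^4\lesssim\max\{a,b\}^2$.*

*(ii) If $q\in\{2,4\}$ and $b-a+1\ge\max\{q+1,b/2\}$, then $\mathbb E\,\sigma_a(G)^{-q}\lesssim b^{-q/2}$.*

*Proof.* Part (i) follows from $\mathbb E\|AGB\|\le\|A\|_F\|B\|+\|A\|\|B\|_F$ [22, Prop. 10.1] and the Gaussian Poincaré inequality. For (ii), integrate the tail bound

$$
\mathbb P\Big(\sigma_a(G)^{-1}\ge\frac{te\sqrt b}{b-a+1}\Big)\le t^{-(b-a+1)}.
$$

This is [22, Prop. A.3] for $a\ge2$, and the chi-square Chernoff bound for $a=1$. ∎

**Lemma 2 (Missed signal).** *Let $M=S+\Xi$ be $p\times m$, with $S$ fixed and $\Xi=\Sigma_\varepsilon^{1/2}G$. Let $\widehat P$ project onto $r$ leading left singular vectors of $M$. For every fixed orthogonal projector $Q$ of rank at most $r$,*

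$$
\mathbb E\|(I-\widehat P)SQ\|_F^2\lesssim\|\operatorname{trunc}_r\{S(I-Q)\}\|_F^2+r\eta.
$$

*Proof.* Write $M_2=M(I-Q)=S_2+\Xi_2$ and $m'=m-\operatorname{rank}Q$. Choose a rank-$r$ projector $P_1$, depending only on $MQ$, with $P_1MQ=MQ$. Since $\|\widehat PM\|_F\ge\|P_1M\|_F$,

$$
\|(I-\widehat P)MQ\|_F^2\le\|\widehat PM_2\|_F^2-\|P_1M_2\|_F^2.
$$

The matrices $P_1$ and $M_2$ are independent, so $\mathbb E\|P_1M_2\|_F^2\ge rm'\lambda_-$.

Let $Q_2$ project onto the row space of $S_2$. The cross term in $\|\widehat PM_2\|_F^2$ is $2\langle\widehat PS_2,\widehat P\Xi Q_2\rangle$. Hence

$$
\|\widehat PM_2\|_F^2\le2\|\operatorname{trunc}_r\{S_2\}\|_F^2+r\|\Xi Q_2\|^2+r\|\Xi_2\|^2.
$$

Lemma 1(i) gives $\mathbb E\|\Xi_2\|^2-m'\lambda_-\le2\eta$. It also gives $\mathbb E\|\Xi Q_2\|^2\lesssim\operatorname{Tr}\Sigma_\varepsilon+\rho\lambda_+\lesssim\eta$, where we used $\rho\lambda_-\le\operatorname{Tr}\Sigma_\varepsilon$. Finally, $SQ=MQ-\Xi Q$ and $\mathbb E\|\Xi Q\|_F^2\le r\eta$. ∎

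**Lemma 3 (Invariant functions).** *Let $u$ be a smooth function of a $p\times m$ matrix, invariant under left and right orthogonal maps. Suppose that $u=\Psi(N_1,\dots,N_\rho)$, where $N_j=s_j^2$ are the squared singular values and $\Psi$ is smooth. Put $\psi_j=\partial_j\Psi$, and set $s_j=N_j=\psi_j=0$ for $j>\rho$.*

*At a diagonal $S$ with distinct positive diagonal entries, $\frac12\nabla u$ is diagonal with entries $s_j\psi_j$, and*

$$
\frac12\frac{\partial^2u}{\partial S_{jj}^2}=\psi_j+2N_j\partial_j\psi_j,\qquad
\frac12\frac{\partial^2u}{\partial S_{kj}^2}=\frac{N_j\psi_j-N_k\psi_k}{N_j-N_k}\quad(k\ne j).
$$

*Proof.* Sign changes of rows and columns that fix $S$ show that $g=\frac12\nabla u$ is diagonal. The diagonal formulas follow from the chain rule.

Differentiating $g(USU')=Ug(S)U'$ gives $Dg[\Omega S+S\Omega']=\Omega g+g\Omega'$ for skew-symmetric $\Omega,\Omega'$. Take

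$$
\Omega=\frac{s_j(E_{kj}-E_{jk})}{N_j-N_k},\qquad\Omega'=-\frac{s_k(E_{kj}-E_{jk})}{N_j-N_k},
$$

with $\Omega=0$ if $j>\rho$ and $\Omega'=0$ if $k>\rho$. Then $\Omega S+S\Omega'=E_{kj}$, and the $(k,j)$ entry of the identity is the last formula. ∎

## III Analysis of the truncated SVD

In this section, $M=S+G$ is $p\times m$, where $S$ is diagonal with entries $s_1\ge\dots\ge s_\rho\ge0$. Write $T=\operatorname{trunc}_r\{M\}=\widehat PM=M\widehat Q$, with $\widehat P,\widehat Q$ the leading singular projectors.

The function $f(M)=\|T\|_F^2$ is the maximum of $\|PM\|_F^2$ over rank-$r$ projectors $P$. It is convex, with gradient $2T$ almost everywhere. Its Gaussian average $u(S)=\mathbb Ef(S+G)$ is entire. On diagonal matrices it is even in each $s_j$, so it is a smooth symmetric function $\Psi(N)$. Lemma 3 and continuity show that $\mathbb ET$ is diagonal with entries $s_j\psi_j$. Thus $\psi_j$ is the factor by which truncation shrinks the $j$th signal component on average.

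### III.1 Ordering of the shrinkage factors

**Lemma 4.** *We have $1\ge\psi_1\ge\dots\ge\psi_\rho\ge0$.*

*Proof.* Let $\mu=\max\{p,m\}$, and let $\mathcal O$ be the set of vectors in $(0,\infty)^\rho$ with distinct entries. By Lemma 3, half the Laplacian acts on symmetric polynomials in $N$ as $L_1+L_2$, where

$$
L_1=\sum_j(2N_j\partial_j^2+\partial_j),\qquad L_2=\sum_jb_j\partial_j,\qquad b_j=\mu-\rho+\sum_{k\le\rho,\,k\ne j}\frac{2N_j}{N_j-N_k}.
$$

The operator $L_1$ generates the *noise step* $N_j\mapsto(\sqrt{N_j}+\sqrt h\,g_j)^2$, with independent standard Gaussians $g_j$. The operator $L_2$ generates the *flow* $\dot N=b(N)$.

Call a nonnegative symmetric function on $\mathcal O$ *increasing* if it is monotone for the coordinatewise order, and *Schur-convex* if it is monotone for majorization. We show that both steps preserve each property.

*The flow.* Work in the convex chamber $N_1>\dots>N_\rho>0$. Put

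$$
\mathcal U=\sum_{j<k}\log(N_j-N_k)+\frac{\mu-\rho}2\sum_j\log N_j.
$$

Since $b_j=2N_j\partial_j\mathcal U$, the function $\mathcal U$ is nondecreasing along the flow. The derivative of $\sum_j\log N_j$ is $(\mu-\rho)\sum_jN_j^{-1}\ge0$, and that of $\sum_jN_j$ is $pm$. On bounded time intervals, the flow therefore stays in a compact subset of the chamber, so it exists for all positive times.

Kamke's theorem [23, Ch. 3] states that the flow of a $C^1$ vector field on an open convex set preserves the coordinatewise order if the off-diagonal partial derivatives are nonnegative. It applies here, because $\partial_kb_j=2N_j/(N_j-N_k)^2$ for $k\ne j$.

For majorization, use the coordinates $\Lambda_k=N_1+\dots+N_k$, in which $\partial/\partial\Lambda_a=\partial_a-\partial_{a+1}$ and $\partial_{\rho+1}=0$. Their velocities are

$$
B_k=k(\mu-\rho+k-1)+\sum_{i\le k<l}\frac{2N_i}{N_i-N_l}.
$$

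We compute

$$
\partial_aB_k=-\sum_{l>k}\frac{2N_l}{(N_a-N_l)^2}\quad(a\le k),\qquad
\partial_aB_k=\sum_{i\le k}\frac{2N_i}{(N_i-N_a)^2}\quad(a>k).
$$

Both expressions are nonincreasing in $a$, and the second is positive. Thus $\partial B_k/\partial\Lambda_a\ge0$ for $a\ne k$. By Kamke's theorem, ordered partial sums stay ordered. Equal total sums stay equal, so the flow preserves majorization.

*The noise step.* This step lands in $\mathcal O$ almost surely from any point of the closed orthant. It preserves increasing functions, because a noncentral chi-square variable is stochastically increasing in its noncentrality.

Majorization is generated by transfers between two coordinates. Fix therefore $N_1+N_2$ and $N_3,\dots,N_\rho$, and let $\vartheta_0$ be the polar angle of $(\sqrt{N_1},\sqrt{N_2})$. After Gaussian noise is added, this pair has radius $R_0$ and angle $\vartheta_0+\vartheta$. The law of $(R_0,\vartheta)$ does not depend on $\vartheta_0$. Given $R_0$, the density of $\vartheta$ is proportional to $e^{c\cos\vartheta}$ for some $c\ge0$.

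Condition on $R_0$ and on the other noisy coordinates. A Schur-convex function is then nondecreasing in $\cos(4\vartheta_0+4\vartheta)$. The density of $4\vartheta$ modulo $2\pi$, at the point $4x$, is proportional to

$$
\cosh(c\cos x)+\cosh(c\sin x).
$$

This is nondecreasing in $\cos4x$, because $y\mapsto\cosh(c\sqrt y)$ is convex.

If two nonnegative functions on the circle are nondecreasing in the cosine, so is their convolution. By the layer-cake formula, it suffices to check this for indicators of arcs centered at zero, where it is immediate. The averaged function is therefore nondecreasing in $\cos4\vartheta_0$, and hence in $|N_1-N_2|$. This proves Schur-convexity.

*Passing to the limit.* Both operators preserve the finite-dimensional space of symmetric polynomials of any bounded degree. For $L_2$, this holds because $N_j-N_k$ divides $N_j\partial_j\varphi-N_k\partial_k\varphi$ when $\varphi$ is symmetric. On this space, the two steps act as $e^{hL_1}$ and $e^{hL_2}$, while adding $G$ acts as $e^{L_1+L_2}$.

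Start from $N\in\mathcal O$, alternate the steps $q$ times with $h=1/q$, and permute the result uniformly at random. By Lie's product formula, all mixed moments converge to those of the randomly permuted squared singular values of $S+G$. That law has an exponential moment, so it is determined by its moments. Expectations of continuous functions of linear growth therefore converge.

The sum of the $r$ largest entries is increasing and Schur-convex. The sum of the remaining entries is increasing. Hence $\Psi$ is increasing and Schur-convex, and $\sum_jN_j+pm-\Psi$ is increasing. Differentiating proves the lemma on $\mathcal O$, and continuity extends it to all $N$. ∎

### III.2 Column-wise bounds

Although $\widehat P$ is chosen using the noise, a column with little signal cannot retain much more than its share of that noise.

**Lemma 5.** *For every diagonal $S$ as above, the following hold.*

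*(a) $\sum_k\psi_k\le10r$.*

*(b) $\mathbb E\|(T-\mathbb ET)e_j\|^2\ge r$ for each $j\le m$, and $\mathbb E\|T-\mathbb ET\|_F^2\ge rp$.*

*(c) For each $j\le m$,*

$$
\Phi_j:=\mathbb E\|Te_j\|^2\;\lesssim\;r+N_j+(p-m)_+\psi_j\;\lesssim\;\alpha(r+N_j).
$$

*Proof.* By continuity, assume $s_1>\dots>s_\rho>0$. Differentiating the Gaussian density gives

$$
\chi_{kj}:=\mathbb E[G_{kj}T_{kj}]=\frac12\frac{\partial^2u}{\partial S_{kj}^2}\ge0.
$$

For $k\ne j$, Lemmas 3 and 4 yield

$$
\chi_{kj}\ge\max\{\psi_k,\psi_j\},\qquad\chi_{kj}\le2\psi_k\quad\text{if }N_k>2N_j.\tag{2}
$$

Since $\|Te_j\|^2=\langle Me_j,Te_j\rangle$, we also have

$$
\Phi_j=N_j\psi_j+\sum_{k\le p}\chi_{kj}.\tag{3}
$$

*(a)* Transposition leaves $\psi$ unchanged, so assume $p\le m$. By (2),

$$
\mathbb E(TM^\top)_{kk}=N_k\psi_k+\sum_{j\le m}\chi_{kj}\ge(N_k+m-1)\psi_k.
$$

For any unit vector $v$, Cauchy–Schwarz gives

$$
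\sum_{k\le p}\frac{(Mv)_k^2}{N_k+m-1}\le\sum_{k\le p}\Big(v_k^2+\frac{(Gv)_k^2}{m-1}\Big)\le1+\frac{\|G\|^2}{m-1}.
$$

The matrix $TM^\top$ is the sum of $(Mv)(Mv)^\top$ over the $r$ leading right singular vectors $v$ of $M$. Therefore

$$
\sum_k\psi_k\le r\Big(1+\frac{4m+1}{m-1}\Big)\le10r.
$$

*(b)* Since $f(M\pm hE_{kj})\ge\|\widehat P(M\pm hE_{kj})\|_F^2$,

$$
f(M+hE_{kj})+f(M-hE_{kj})-2f(M)\ge2h^2\widehat P_{kk}.
$$

Taking expectations and letting $h\to0$ gives $\chi_{kj}\ge\mathbb E\widehat P_{kk}$. Likewise, $\chi_{kj}\ge\mathbb E\widehat Q_{jj}$. By (3) and Lemma 4,

$$
\mathbb E\|(T-\mathbb ET)e_j\|^2=N_j\psi_j(1-\psi_j)+\sum_k\chi_{kj}\ge\max\{r,\ p\,\mathbb E\widehat Q_{jj}\}.
$$

Both claims follow, because $\operatorname{Tr}\widehat Q=r$.

*(c)* First suppose $p\le m$. For $j>p$, we have $\Phi_j=\sum_k\psi_k\le10r$.

Fix $j\le p$, and put $J=\{k\le p:N_k\le2N_j\}$ and $\ell=|J|$. A subscript $J$ denotes a $J\times J$ submatrix. Let $\Pi$ project onto the row coordinates in $J$, and set $\Gamma=M^\top\Pi T$. Then $\Gamma_J=M_J^\top T_J$. By (2), (3) and (a),

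$$
\Phi_j\le20r+\mathbb E\Gamma_{jj}.\tag{4}
$$

If $\ell\le N_j$, Cauchy–Schwarz gives $\mathbb E\Gamma_{jj}\le\sqrt{(N_j+\ell)\Phi_j}\le\sqrt{2N_j\Phi_j}$.

If $\ell>N_j$, we compare column $j$ with the other columns in $J$ by rotating them. For $k\in J\setminus\{j\}$, let $\Omega=E_{kj}-E_{jk}$. The matrix $Me^{h\Omega}$ has the law of $Se^{h\Omega}+G$, and $\Gamma(Me^{h\Omega})=e^{-h\Omega}\Gamma(M)e^{h\Omega}$. Differentiating the expected $(k,j)$ entry at $h=0$ gives

$$
\mathbb E(\Gamma_{kk}-\Gamma_{jj})=\mathbb E[\Gamma_{kj}\langle S\Omega,G\rangle]=-\mathbb E[\Gamma_{kj}\zeta_k],\qquad\zeta_k=s_jG_{jk}-s_kG_{kj}.
$$

Set $\zeta_j=0$ and sum over $k\in J$:

$$
\ell\,\mathbb E\Gamma_{jj}=\mathbb E\langle M_J,T_J\rangle+\mathbb E\langle M_J\zeta,T_Je_j\rangle.
$$

Since $\operatorname{rank}T_J\le r$ and $\psi_k\le1$, the first term is at most

$$
\sum_{k\in J}N_k\psi_k+\sqrt r\,\mathbb E\big[\|G_J\|\|T_J\|_F\big]\le2\ell N_j+\ell\sqrt{5r\max_{k\in J}\Phi_k}.
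$$

The entries of $\zeta$ are centered Gaussians of variance at most $3N_j$. By Hölder's inequality, the second term is at most

$$
(\mathbb E\|M_J\|^4)^{1/4}(\mathbb E\|\zeta\|^4)^{1/4}\Phi_j^{1/2}\lesssim(\sqrt{N_j}+\sqrt\ell)\sqrt{\ell N_j\Phi_j}\lesssim\ell\sqrt{N_j\Phi_j}.
$$

In either case, (4) yields

$$
\Phi_j\lesssim r+N_j+\sqrt{r\max_{k\in J}\Phi_k}+\sqrt{N_j\Phi_j}.
$$

Let $A=\max_{j\le p}\Phi_j/(r+N_j)$, which is finite. Since $N_k\le2N_j$ on $J$, the last display gives $A\lesssim1+\sqrt A$. Hence $A\lesssim1$.

Now suppose $p>m$. Applying the case just proved to $M^\top$, and using $\chi_{kj}=\chi_{jk}$ for $j,k\le m$, gives

$$
\widetilde\Phi_j:=N_j\psi_j+\sum_{k\le m}\chi_{kj}\lesssim r+N_j.
$$

For $k>m$ we have $\chi_{kj}=\psi_j$, so $\Phi_j=\widetilde\Phi_j+(p-m)\psi_j$. Finally, (2) gives $(m-1)\psi_j\le\widetilde\Phi_j$, which proves the second inequality in (c). ∎

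## IV Excess risk analysis for LoRA

### IV.1 Reduction to matrix denoising

Condition on $X$. Let the columns of $O\in\mathbb R^{n\times m}$ be an orthonormal basis of its row space, and set

$$
S=\Delta^\star XO,\qquad M=(Y-A_0X)O=S+\Xi,\qquad H=O^\top X^\dagger\Sigma^{1/2}.
$$

Then $\Xi$ has the law of $\Sigma_\varepsilon^{1/2}G$, and $\widehat P$ is the leading left singular projector of $M$. With $T=\widehat PM$, we have

$$
\widehat\Delta_{\rm LoRA}\Sigma^{1/2}=TH,\qquad SH=\Delta^\star P_X\Sigma^{1/2},\qquad\|SH-\Theta\|_F^2=\mathcal B_X.
$$

We identify $W$ with its restriction $HH^\top$ to the row space. In particular, $\mathcal V=\operatorname{Tr}\Sigma_\varepsilon\cdot\mathbb E\operatorname{Tr}W$. Orthogonality gives

$$
\|TH-\Theta\|_F^2\le\|(I-\widehat P)\Theta\|_F^2+2\mathcal B_X+2\|\widehat P\Xi H\|_F^2.\tag{5}
$$

For bounds involving $\gamma$, we may assume $\gamma<\infty$. Put

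$$
Z=[z_1,\dots,z_n],\qquad\kappa_0=\lambda_{\min}(ZZ^\top)^{-1},\qquad R_\star=\Theta(I-VV^\top)\Sigma^{-1/2}.
$$

Removing a sample can only increase $\kappa_0$, and the result is independent of that sample. Since $\mathbb E\|R_\star x_i\|^2=\tau_r$, this gives

$$
\mathbb E\kappa_0\le\gamma/n,\qquad\mathbb E\big[\kappa_0\|R_\star X\|_F^2\big]\le\gamma\tau_r.\tag{6}
$$

Let $Q$ project onto the row space of $ZO$. The identity $S=\Theta VZO+R_\star XO$ shows that $\Theta VZO=(S-R_\star XO)Q$ and $\|S(I-Q)\|_F\le\|R_\star X\|_F$. For any matrix $D$ with $\|D\|\le1$,

$$
\|D\Theta\|_F^2\le\tau_r+\kappa_0\|D\Theta VZO\|_F^2\le\tau_r+2\kappa_0\big(\|DSQ\|_F^2+\|R_\star X\|_F^2\big).\tag{7}
$$

We use (7) twice. First take $D=I-\widehat P$. Lemma 2 and (6) give

$$
\mathbb E\|(I-\widehat P)\Theta\|_F^2\lesssim\gamma\tau_r+\gamma r\eta/n.\tag{8}
$$

Next let $s_j,u_j,v_j$ be a singular system of $S$, with $v_1,\dots,v_m$ an orthonormal basis. Put $N_j=s_j^2$ and $w_j=v_j^\top Wv_j$. For $y>0$, take

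$$
D=\sum_{s_j>0}\min\{1,\sqrt y/s_j\}\,u_ju_j^\top.
$$

Then $\|DSQ\|_F^2\le ry$ and $\sum_jw_j\min\{N_j,y\}=\|DSH\|_F^2\le2\mathcal B_X+2\|D\Theta\|_F^2$. Consequently,

$$
\mathbb E\sum_jw_j\min\{N_j,y\}\lesssim\mathcal B+\gamma\tau_r+\gamma ry/n.\tag{9}
$$

### IV.2 Proof of Theorems 1 and 2

Since the noise is isotropic, App. III applies to $M/\sigma$ in the singular bases of $S$. By the sign symmetries that fix $S$, the matrices

$$
\mathbb E[\Xi^\top\widehat P\Xi\mid X]\qquad\text{and}\qquad\mathbb E\big[(T-\mathbb E[T\mid X])^\top(T-\mathbb E[T\mid X])\,\big|\,X\big]
$$

are diagonal in the basis $(v_j)$.

*Lower bounds.* Eckart–Young gives $\mathcal E_{\rm LoRA}\ge\tau_r$. The conditional risk is also at least the conditional variance of $TH$. By Lemma 5(b), this variance is at least

$$
\sigma^2\max\{r\operatorname{Tr}W,\ rp\,\lambda_{\min}(W)\}.\tag{10}
$$

Taking expectations gives $\mathcal E_{\rm LoRA}\ge r\mathcal V/p$.

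*Upper bounds.* Put $\nu_j=\mathbb E[\|\widehat P\Xi v_j\|^2\mid X]$, so that $\mathbb E[\|\widehat P\Xi H\|_F^2\mid X]=\sum_jw_j\nu_j$. We have $\nu_j\le\sigma^2p$ and $\|\widehat P\Xi v_j\|\le\|Tv_j\|+s_j$. Lemma 5(c) therefore gives both

$$
\nu_j\lesssim\sigma^2r+\min\{N_j,\sigma^2p\}+\sigma^2(p-m)_+\psi_j\tag{11}
$$

and

$$
\nu_j\lesssim\alpha\big(\sigma^2r+\min\{N_j,\sigma^2p/\alpha\}\big).
$$

Combining the latter with (5), (8) and (9) yields

$$
\mathcal E_{\rm LoRA}\lesssim\alpha\Big(\mathcal B+\gamma\tau_r+\frac rp\mathcal V\Big)+\gamma\sigma^2r\,\frac{p+\sqrt{pm}}n.
$$

For $n<d_x$, this is Theorem 2. For $n\ge d_x$, we have $\mathcal B=0$, and Jensen's inequality gives $\mathbb E\operatorname{Tr}W\ge m/n$. Since $p+\sqrt{pm}\le2\alpha m$, the last term is at most $2\gamma\alpha r\mathcal V/p$. This proves Theorem 1. ∎

### IV.3 Gaussian features

**Proof of Proposition 1.** Here $m=d_x$, $\gamma\lesssim1$ and $\mathbb E\operatorname{Tr}W=m/(n-m-1)$. Also $\lambda_{\min}(W)=\|\Sigma^{-1/2}X\|^{-2}$, whose mean is at least $1/(5n)$. The lower bound follows from (10) and $\mathcal E_{\rm LoRA}\ge\tau_r$.

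By (5), (8), (9) and (11), the upper bound follows once we show, for $p>m$, that

$$
\mathbb E\sum_jw_j\psi_j\lesssim\frac r{n-m-1}.\tag{12}
$$

Take $h=\min\{\operatorname{rank}\Theta,\lfloor m/2\rfloor\}$ if $m\ge4$, and $h=0$ otherwise. Lemmas 4 and 5(a) give $\psi_j\le\min\{1,10r/j\}$. By symmetry, $\psi_j=\psi_m$ whenever $s_j=0$. Hence $\psi_j\le20r/m$ for all $j>h$, and

$$
\sum_jw_j\psi_j\le\frac{20r}m\operatorname{Tr}W+10r\max_{j\le h}w_j.
$$

It remains to bound the maximum when $h\ge1$. The SVD of $\Theta$ gives $\Delta^\star X=U\operatorname{diag}(\theta)\bar Z$, where $\bar Z$ is an $m\times n$ standard Gaussian matrix. Split $\bar Z$ into its first $h$ rows $Z_1$ and the remaining rows $Z_2$, and put $\varsigma=\sigma_h(Z_1)$.

For $j\le h$, we have $s_j\ge\theta_h\varsigma$. Let $y=\operatorname{diag}(\theta)U^\top u_j/s_j$, split as $(y_1,y_2)$ in the same way. Since $SH=\Theta$, we have $w_j=\|y\|^2$. Moreover, $\bar Z^\top y=Ov_j$ is a unit vector. Thus

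$$
\|y_2\|\le\frac{\theta_{h+1}}{s_j}\le\frac1\varsigma,\qquad\|y_1\|\le\frac{1+\|Z_2\|/\varsigma}{\varsigma}.
$$

It follows that $\max_{j\le h}w_j\le3\varsigma^{-2}+2\|Z_2\|^2\varsigma^{-4}$. The two blocks are independent, and $n-h+1\ge\max\{5,n/2\}$. By Lemma 1, the expectation is $\lesssim1/n$. This proves (12).

If $\Delta^\star=0$, then $\mathbb E[T^\top T\mid X]$ is a multiple of the identity. By Lemma 5(b), the multiple is at least $\sigma^2r\alpha$. This attains the upper order.

If $\Delta^\star=tB$ with $\operatorname{rank}B=r$, let $P$ project onto the column space of $B$. The derivative of $\operatorname{trunc}_r$ at a rank-$r$ matrix is the projection onto the tangent space there. Hence $T-S\to P\Xi+(I-P)\Xi Q$ as $t\to\infty$. Since $\|T-S\|_F\le2\|\Xi\|_F$ and $\operatorname{Tr}(QW)=\operatorname{Tr}(ZZ^\top)^{-1}$, dominated convergence gives

$$
\mathcal E_{\rm LoRA}\longrightarrow\sigma^2r\Big(\frac m{n-m-1}+\frac{p-r}{n-r-1}\Big).
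$$

This attains the lower order. ∎

**Proof of Proposition 2.** Rescale so that $\sigma_x=1$. Write $X=UK^{1/2}$ with $K=X^\top X$. The frame $U\in\mathbb R^{d_x\times n}$ is uniformly distributed and independent of $K$. The loss equals

$$
\|\Theta(I-UU^\top)\|_F^2+\big\|\operatorname{trunc}_r\{\Theta UK^{1/2}+\Xi\}K^{-1/2}-\Theta U\big\|_F^2.
$$

The first term has mean $(1-n/d_x)\|\Theta\|_F^2=\mathcal B$.

The matrix $K$ is an $n\times n$ Wishart matrix with $d_x$ degrees of freedom. Given $U$, the second term is therefore distributed as the LoRA loss with $d_x$ samples, $n$ standard Gaussian inputs and shift $\Theta U$. The approximation error of this shift is at most $\tau_r$. Apply Proposition 1 with $n$ and $d_x$ exchanged, and use $\mathcal E_{\rm LoRA}\ge\tau_r$. ∎

### IV.4 Correlated noise

**Proof of Theorem 3.** All expectations here are conditional on $X$. Let $Q$ now project onto the row space of $BXO$. Since $H^\top O^\top X^\top a=\Sigma^{1/2}P_Xa$, we have $\|QH\|^2=\kappa(B)$. Moreover, $S(I-Q)=RXO(I-Q)$, so

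$$
SH=RP_X\Sigma^{1/2}+(SQ-RXOQ)\,QH.
$$

Both $\|RXOQ\|_F$ and $\|\operatorname{trunc}_r\{S(I-Q)\}\|_F$ are at most $\|\operatorname{trunc}_r\{RX\}\|_F$. Lemma 2 gives

$$
\mathbb E\|(I-\widehat P)\Theta\|_F^2\lesssim\mathcal B_X+\|RP_X\Sigma^{1/2}\|_F^2+\kappa(B)\big(\|\operatorname{trunc}_r\{RX\}\|_F^2+r\eta\big).
$$

For the last term of (5), let $Q_\star$ project onto the row space of $S$. Multiplying $\Xi$ on the right by an orthogonal map that fixes this space preserves both its law and $MM^\top$. In $\mathbb E\operatorname{Tr}(\Xi^\top\widehat P\Xi W)$, we may therefore replace $W$ by its average over these maps:

$$
\overline W=Q_\star WQ_\star+\frac{\operatorname{Tr}((I-Q_\star)W)}{m-\operatorname{rank}S}(I-Q_\star).
$$

The second summand is absent if $\operatorname{rank}S=m$. We have $\operatorname{Tr}\overline W=\operatorname{Tr}W$ and $\|\overline W\|\le\omega$. By Lemma 1(i),

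$$
\mathbb E\|\widehat P\Xi H\|_F^2\le r\,\mathbb E\|\Xi\overline W^{1/2}\|^2\lesssim r(\lambda\operatorname{Tr}W+\omega\operatorname{Tr}\Sigma_\varepsilon).
$$

Together with (5), this proves the bound.

To recover (1), take $B=\operatorname{trunc}_r\{\Delta^\star P_X\}$. Then

$$
\|RP_X\Sigma^{1/2}\|_F^2\le\|\Sigma\|\sum_{i=r+1}^\rho\sigma_i^2(\Delta^\star),\qquad\|\operatorname{trunc}_r\{RX\}\|_F^2\le rn\,\sigma_{r+1}^2(\Delta^\star)\|\widehat\Sigma\|.
$$

Bound each of $\kappa(B)$, $\omega$ and $\operatorname{Tr}W/m$ by $\|W\|$, use $\operatorname{Tr}\Sigma_\varepsilon\le p\lambda$, and average over $X$. ∎

**Proof of Corollary 2.** Take $B=\Delta^\star-R_\star$. Then $\kappa(B)\le\kappa_0$, and in both cases $\omega\le\kappa(\Delta^\star)+2\operatorname{Tr}W/m$.

In the first case, $B=\Delta^\star$, and the claim follows from (6) and $\mathbb E\operatorname{Tr}W\ge m/n$. In the second, Lemma 1(ii), applied to the whitened features on the row space of $\Theta$, gives $\mathbb E\kappa(\Delta^\star)\lesssim1/n$. Use (6), $\gamma\lesssim1$ and $\mathbb E\operatorname{Tr}W=m/(n-m-1)$. ∎

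### IV.5 The underdetermined comparisons

**The floor in (1).** We have $\|\Theta\|_F\le\mathcal B_X^{1/2}+\|S\|_F\|W\|^{1/2}$ and $\mathbb E\|S\|_F^2=n\|\Theta\|_F^2$. By Cauchy–Schwarz,

$$
\|\Theta\|_F\le\sqrt{\mathcal B}+\|\Theta\|_F\sqrt{n\,\mathbb E\|W\|}.
$$

Thus either $\mathcal B\ge\|\Theta\|_F^2/4$ or $n\,\mathbb E\|W\|\ge1/4$. In the latter case, for $n<d_x$, the noise term of (1) is at least $r\sigma^2/4$.

**The last example of Sec. 4.** Write $X^\top X=gg^\top+K/D$. Here $g\sim\mathcal N(0,I_n)$, and $K$ is an independent $n\times n$ Wishart matrix with $D$ degrees of freedom. Use $I/D\preceq\Sigma\preceq e_1e_1^\top+I/D$ and $\|\Sigma\|=1$. The Sherman–Morrison formula and eigenvalue interlacing give

$$
\mathcal B_X\le\frac{\|K\|}{D\|g\|^2},\qquad\frac{n-1}{\|K\|}\le\operatorname{Tr}W\le\frac{\|K\|\|K^{-1}\|}{\|g\|^2}+\operatorname{Tr}K^{-1}.
$$

By Lemma 1, for large $n$ we have $\mathcal B\lesssim1/n$, $\gamma\lesssim1$ and $\mathbb E\operatorname{Tr}W\asymp n/D\asymp n^{-1/4}$. Hence $\mathcal E_{\rm FFT}\asymp n^{1/4}$. Since $\tau_1=0$ and $\sqrt{d_y/n}\asymp n^{-1/4}$, Theorem 2 gives $\mathcal E_{\rm LoRA}\asymp n^{-1/4}$. ∎
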